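# Learning AC⁰ with Few Threshold Gates to High Accuracy under Smooth Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jackson, Klivans and Servedio [JKS02] learned $\mathsf{AC}^0$ circuits with a few Majority gates from uniform random examples, in time quasi-polynomial in both the circuit size and $1/\epsilon$. They asked what happens when a gate may have arbitrary weights. The known answers, beginning with [GS10], have a power of $1/\epsilon$ in the exponent and are trivial at $\epsilon=1/n$, even though the Gotsman–Linial conjecture has now been proved.

We show that polynomial-size, constant-depth circuits with $\mathrm{polylog}(n)$ threshold gates, of arbitrary weights and at arbitrary locations, can be learned from random examples to error $2^{-\mathrm{polylog}(n)}$ in quasi-polynomial time. The algorithm works under every unknown input distribution of min-entropy at least $n-\mathrm{polylog}(n)$. With arbitrary labels it achieves error $(1+1/\mathrm{polylog}(n))\cdot\mathrm{opt}+2^{-\mathrm{polylog}(n)}$.

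The main tool is a new structural theorem: every sufficiently dense subset of the Boolean cube carries a random walk that almost always moves, yet rarely changes the value of any given low-degree polynomial threshold function.

## 1 Introduction

Linial, Mansour and Nisan [LMN93] learned $\mathsf{AC}^0$ under the uniform distribution in time quasi-polynomial in the circuit size and in $1/\epsilon$. Jackson, Klivans and Servedio [JKS02] obtained a bound of the same form for $\mathsf{AC}^0$ with a Majority gate at the output. By a theorem of Beigel [Bei94], their result covers $\mathrm{polylog}(n)$ Majority gates placed anywhere. They left open the case of an output gate with arbitrary weights, the class known as $\mathsf{TAC}^0$.

Gopalan and Servedio [GS10] approached this question through Fourier concentration. They showed that the asymptotic Gotsman–Linial conjecture [GL94] gives a learning algorithm for size-$M$, depth-$d$ $\mathsf{TAC}^0$ with running time
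$$n^{2^{O(d)}(\log M)^d/\epsilon^2}.$$
That conjecture has recently been proved [Ope26]. Chen, Santhanam and Srinivasan [CSS18] extended the approach to many more threshold gates, again with a power of $1/\epsilon$ in the exponent.

Thus an exponential gap remains between unweighted and weighted gates. At error $1/n$ the algorithm of [JKS02] is still quasi-polynomial, while the bounds for weighted gates are no better than reading the whole truth table. Better Fourier concentration cannot close the gap, since Majority itself needs degree $\Omega(\min\{n,\epsilon^{-2}\})$. Exact simulation cannot close it either: [GS10] prove exponential lower bounds both for replacing a weighted gate by a Majority-of-$\mathsf{AC}^0$ circuit and for merging two weighted gates into one. In this paper we close the gap, up to the degree of the polylogarithm in the exponent.

### 1.1 Our Results

#### 1.1.1 Learning to high accuracy

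A distribution $\mathcal D$ on labeled examples $(x,\ell)\in\{0,1\}^n\times\{0,1\}$ is *$\kappa$-smooth* if every $x$ has marginal probability at most $\kappa2^{-n}$. The labels are unrestricted, and $\kappa=1$ means that $x$ is uniform. We write $\mathrm{err}(f)=\Pr_{\mathcal D}[f(x)\ne\ell]$. Following [GS10], $\mathsf{TAC}^0[r]$ denotes $\mathsf{AC}^0$ augmented with $r$ threshold gates of arbitrary weights at arbitrary locations.

**Theorem 1** *For every constant $d$ there is a constant $C_d$ and an algorithm with the following guarantee. The algorithm is given $n\ge2$, $M,r,\kappa\ge1$, $\alpha,\epsilon\in(0,1]$, and independent examples from an unknown $\kappa$-smooth distribution. It runs in time*
$$\exp\Big(\big(r/\alpha+\log(nM\kappa/\epsilon)\big)^{C_d}\Big),$$
*and with probability at least $2/3$ it outputs a circuit $H$ with*
$$\mathrm{err}(H)\le(1+\alpha)\,\mathrm{opt}+\epsilon .$$
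*Here $\mathrm{opt}$ is the least error of a size-$M$, depth-$d$ $\mathsf{TAC}^0[r]$ circuit.*

The algorithm makes no membership queries. Its hypothesis is a general circuit. The proof gives $C_d=2^{O(d)}$, and the exponent improves to $O(d)$ in the case that [JKS02] asked about.

**Corollary 2** *Size-$M$, depth-$d$ $\mathsf{TAC}^0$ circuits can be learned to error $\epsilon\le1/2$ from uniform random examples in time $\exp\big((\log(nM/\epsilon))^{O(d)}\big)$.*

The proof has to handle polynomial threshold functions (PTFs) of growing degree. This gives a further consequence.

**Corollary 3** *Under any unknown $\kappa$-smooth distribution, arbitrary Boolean functions of $r$ PTFs of degree $k$ can be learned from random examples to error $(1+\alpha)\,\mathrm{opt}+\epsilon$ in time $\exp\big((r/\alpha+k+\log(n\kappa/\epsilon))^{O(1)}\big)$.*

Our algorithm uses its examples only through statistical queries. For such algorithms, $\mathrm{polylog}(n)$ threshold gates is the limit of quasi-polynomial time. Indeed, $r+1$ threshold gates in depth two compute any parity of $r$ variables, and for $r\le\sqrt n$ these parities have statistical query complexity $n^{\Omega(r)}$ [BFJ+94].

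#### 1.1.2 Random walks on dense sets

A learner aiming at very small error must keep working on the small set where it is still uncertain. A PTF need not be noise stable on such a set. For example, the set might consist of the two middle layers of the cube, and the PTF might be Majority.

We show that the noise can always be adapted to the set, without knowledge of the PTF. Let $t$ be large, let $m=t^{19}$, and let $Y\subseteq\{0,1\}^m$ be any set of density at least $2^{-t/2}$. Theorem 5 constructs a symmetric Markov chain on $Y$ with two properties. From a uniform start, one step stays in place with probability at most $2^{-t/2}$. For every degree-$t$ PTF, one step changes its value with probability at most $1/t$.

### 1.2 Related Work and Techniques

Functions of halfspaces are the closest well-studied special case. Alman, Patel and Servedio [APS26] learn functions of $r$ halfspaces, distribution-free, in time $\mathrm{poly}(2^{\sqrt n(\log n)^{O(r)}},1/\epsilon)$. They note that no $2^{o(n)}$-time algorithm was previously known at error $1/n$, even for the intersection of two halfspaces on the uniform cube. Esfandiari and Hajiaghayi [EH26] give distribution-free agnostic learners for compositions of halfspaces in time $2^{O(n/\log\log n)}$.

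Guarantees of the form $(1+\alpha)\mathrm{opt}+\epsilon$ were obtained for halfspaces on the sphere in [Dan15], and for functions of a few halfspaces under log-concave distributions in [DKM26]. On the uniform cube, [CKSV25] achieve error $\mathrm{opt}^{\Omega(1)}+\epsilon$ for one halfspace in polynomial time. Under the Gaussian distribution, [DKM+26] learn intersections of a fixed number of degree-2 PTFs in time quasi-polynomial in $1/\epsilon$.

Several of our tools come from earlier work.

- Comparing spaces of polynomials by counting dimensions, and weighting them by a power of $|q|$ for a polynomial $q$, are ideas from [Gre26, Ope26]. Those arguments concern the whole cube. We do not use the Gotsman–Linial bound itself.
- We use determinantal measures (see [Lyo03]), deletion of outliers as in [DV04], and random grouping of variables into blocks as in [DRST14].
- The outer loop of our algorithm is the iteration of [TTV09, Fel12, HKRR18]. Reading off an agnostic classifier from a calibrated model is in the spirit of [GKR+22].
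- Tests with oracle access to the current model, and the cost of evaluating the resulting predictor, are studied in [DKR+21].

The new ingredients are the walk of Section 3, the sieve built from it in Section 4, and the two lemmas in Section 5 that turn the sieve into an efficient algorithm.

## 2 Preliminaries

Logarithms are base 2 unless written $\ln$. We write $\mu$ for the uniform measure on $\{0,1\}^n$. Inner products and norms of functions on $\{0,1\}^n$ are taken with respect to $\mu$. For a matrix, $\|\cdot\|$ is the Frobenius norm.

### 2.1 $\mathsf{TAC}^0[r]$ and Networks of PTFs

Circuits have unbounded fan-in AND, OR and threshold gates, with literals and constants as inputs. The size is the number of gates. The *threshold depth* is the largest number of threshold gates on a path.

A *degree-$k$ PTF* is a function $\xi(x)=\mathbf 1[q(x)>0]$, where $q$ is a real polynomial of degree at most $k$. After a small shift we may assume that $q$ has no zero on the cube.

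An *$(r,\Delta,k)$-network* has $\Delta$ levels of $r$ gates each. For every gate, and every assignment of bits to the gates on lower levels, the network specifies a degree-$k$ PTF of the input. On input $x$ the levels are evaluated in order, and each gate applies to $x$ the PTF selected by the values below it. The output is an arbitrary Boolean function of the gate values.

### 2.2 Random Restrictions and $\mathsf{AC}^0$

For $B\subseteq[n]$ and $x,e\in\{0,1\}^n$, let $x[B\leftarrow e]$ agree with $e$ on $B$ and with $x$ elsewhere. We say that the map $x\mapsto x[B\leftarrow e]$ *overwrites* $B$. The averaging operator
$$(A_Bg)(x)=\mathbf E_e\,g(x[B\leftarrow e])$$
is an orthogonal projection.

A *$p$-random* subset of $[n]$ contains each element independently with probability $p$. A random restriction $\rho\sim\mathcal R_p$ leaves a $p$-random set of variables free and fixes the others uniformly. We use the following consequence of the Switching Lemma.

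**Lemma 4** ([Hås86, LMN93]; see [GS10, Lemma 2]) *Let $C$ be an $\mathsf{AC}^0$ circuit of size $M$ and depth $d$, and let $p\le10^{-d}t^{-(d-1)}$. Then $C_\rho$ has a decision tree of depth $t$, except with probability at most $M2^{-t}$ over $\rho\sim\mathcal R_p$.*

### 2.3 Sketch of the Argument

Let $a_0,a_1$ be the suitably scaled densities of the examples labeled 0 and 1. The learner maintains a model $\psi_0,\psi_1$ of these densities. Consider a set $Z$ on which the model is nearly constant, with values $c_0,c_1$. If the model is right on average over $Z$, then predicting the likelier label costs about $\min(c_0,c_1)$ per point. We show that either no circuit does much better on $Z$, or the model can be improved.

1. A random restriction turns the circuit into a network of low-degree PTFs.
2. Using the walk, we cut $Z$ into pieces that lie in random subcubes. The construction does not look at labels. If $a_0,a_1$ have their predicted averages on these pieces, then the network is nearly constant on a typical piece, and so it cannot separate the labels.
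3. Otherwise the error of the model has a large quadratic form under a certain positive semidefinite operator. A power of this operator yields a single function that correlates with the error, and the learner updates the model with it.

Each update queries the previous model many times, so a naive evaluation of the final model would be far too slow. However, the queries only overwrite random sets of coordinates. We show that the whole recursion therefore visits only quasi-polynomially many distinct points.

## 3 Polynomial Threshold Functions on Dense Sets

In this section we prove the structural theorem.

**Theorem 5** *Let $t\ge600$ be an integer and $m=t^{19}$. Given $Y\subseteq\{0,1\}^m$, one can deterministically compute in time $2^{O(m)}$ a symmetric $Y\times Y$ matrix $K_Y$ whose entries are nonnegative multiples of $4^{-m}$, whose rows sum to 1, and which satisfies the following.*

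*(i) $\operatorname{tr}K_Y\le2^{m-t}$.*

*(ii) For every degree-$t$ PTF $\xi$ and every $w:Y\to(0,\infty)$ with $\max w\le2^t\min w$,*
$$\sum_{y,z:\ \xi(y)\ne\xi(z)}K_Y(y,z)\,w(y)w(z)\ \le\ \frac{|Y|}t+2\sum_{y,z}K_Y(y,z)\,(w(y)-1)(w(z)-1).$$

Taking $w=1$ gives the statement in Section 1.1.2. General weights will let us treat a rare label on an equal footing with a common one.

### 3.1 Spaces of polynomials and their determinantal measures

For nonempty $X\subseteq\{0,1\}^m$ and $D\ge0$, let $V_D(X)\subseteq\mathbb R^X$ consist of the restrictions to $X$ of polynomials of degree at most $D$. Let $h_D(X)$ be its dimension. Projections in this section are orthogonal for the standard inner product on $\mathbb R^X$.

Let $F$ be a matrix whose $h=h_D(X)$ columns form a basis of $V_D(X)$. For an $h$-element set $S\subseteq X$, let $F_S$ be the submatrix with rows $S$. By the Cauchy–Binet formula,
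$$P(S)=\det(F_S)^2/\det(F^\top F)$$
is a probability distribution. It does not depend on the basis. Define
$$\Phi_D(X)=\max_{S:\,P(S)>0}\ln\frac1{P(S)}\ \ge\ 0,$$
and put $h_D(\emptyset)=\Phi_D(\emptyset)=0$.

Part (a) of the next lemma is known (see [NW15]). Part (b) uses the fact that the points of the cube are integral.

**Lemma 6** *Let $X$ be nonempty and $h=h_D(X)$. Then*

*(a) $h\ge2^{-m}|X|\binom m{\le D}$;*

*(b) $\Phi_D(X)\le h\cdot\min\big\{m,\sqrt{2m\ln(2^m/h)}\big\}$.*

**Proof:** (a) The projection onto $V_D(\{0,1\}^m)$ has all diagonal entries equal to $2^{-m}\binom m{\le D}$. Its principal submatrix on $X$ has rank $h$ and eigenvalues in $[0,1]$, so the trace of that submatrix is at most $h$.

(b) Order the sets $I\subseteq[m]$ by size, breaking ties by $\sum_{i\in I}2^i$. Let $\mathcal I$ consist of those $I$ with $|I|\le D$ for which the monomial $x^I$, as a function on $X$, is not in the span of the earlier monomials. These monomials form a basis of $V_D(X)$.

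If $x^I$ is a combination of earlier monomials and $i\notin I$, then multiplying by $x_i$ writes $x^{I\cup\{i\}}$ as a combination of monomials earlier than it. Hence $\mathcal I$ is closed under taking subsets.

Use this basis for $F$. Every nonzero $\det(F_S)$ is an integer, so $\Phi_D(X)\le\ln\det(F^\top F)$. This determinant can only increase if we add the rows for all remaining points of the cube. The parity characters $\chi_{I'}$ are orthogonal on the cube, with squared norm $2^m$, and
$$x^I=2^{-|I|}\sum_{I'\subseteq I}(-1)^{|I'|}\chi_{I'}.$$
This change of basis is triangular on $\mathcal I$, so the Gram determinant on the whole cube is $\prod_{I\in\mathcal I}2^{m-2|I|}$. Therefore $\Phi_D(X)\le h\beta\ln2$, where $\beta$ is the average of $m-2|I|$ over $\mathcal I$.

Clearly $\beta\le m$. Moreover, for $s>0$ Jensen's inequality gives
$$e^{s\beta}\le\frac1h\sum_{I\subseteq[m]}e^{s(m-2|I|)}=\frac{2^m}h(\cosh s)^m\le\frac{2^m}h\,e^{ms^2/2}.$$
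Optimizing over $s$ yields $\beta\le\sqrt{2m\ln(2^m/h)}$. ■

**Lemma 7** *Let $0<\tau<1$. Starting from $X$, repeatedly delete a point at which the projection onto $V_D$ of the current set has diagonal entry greater than $\tau$. At most $(1+m/\tau)\binom m{\le D}$ points are deleted.*

**Proof:** Let $\Pi$ be the current projection and $y$ the deleted point.

If $\Pi(y,y)=1$, then the indicator of $y$ lies in $V_D$, and every set in the support of $P$ contains $y$. The deletion lowers $h_D$ by one and leaves $\Phi_D$ unchanged.

If $\Pi(y,y)<1$, then deleting row $y$ multiplies $\det(F^\top F)$ by $1-\Pi(y,y)>0$. So $h_D$ is unchanged, and the smallest nonzero value of $\det(F_S)^2$ does not decrease. Thus $\Phi_D$ falls by at least $\tau$.

Initially $h_D\le\binom m{\le D}$, and $\Phi_D\le m\binom m{\le D}$ by Lemma 6. Both quantities stay nonnegative, which gives the bound. ■

### 3.2 The projection nearly commutes with every PTF

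The next lemma is the main step. Multiplying by a power of $q$ moves $V_D(X)$ only slightly, provided that $h_D(X)$ grows slowly with $D$. Multiplying by $|q|^s$ moves the space along a curve, and the bound on $\Phi_D$ forces this curve to slow down. Comparing two consecutive powers of $q$ then isolates its sign.

**Lemma 8** *Let $X$ be nonempty, let $w:X\to(0,\infty)$, and let $\Pi_0$ be the projection onto $\sqrt w\cdot V_D(X)$. Let $\xi$ be a degree-$k$ PTF and let $b\ge1$ be an integer with $2bk\le D$. Put*
$$\Phi=\Phi_D(X)+h_D(X)\ln\frac{\max w}{\min w},\qquad\delta=h_D(X)-h_{D-2bk}(X).$$
*Then*
$$\sum_{y,z:\ \xi(y)\ne\xi(z)}\Pi_0(y,z)^2\le\frac{\Phi}{4b^2}+4\delta .$$

**Proof:** Write $\xi=\mathbf 1[q>0]$, where $q$ has no zero on the cube. Let $\lambda$ be the diagonal matrix with entries $\ln|q(y)|$. For real $s$ define
$$F_s=\operatorname{diag}(\sqrt w\,|q|^s)F,\qquad\Pi_s=F_s(F_s^\top F_s)^{-1}F_s^\top,\qquad\Lambda(s)=\ln\det(F_s^\top F_s).$$
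Since $F_s'=\lambda F_s$, differentiation gives
$$\Lambda'(s)=2\operatorname{tr}(\lambda\Pi_s),\qquad\Pi_s'=(\mathrm{Id}-\Pi_s)\lambda\Pi_s+\Pi_s\lambda(\mathrm{Id}-\Pi_s).$$
It follows that
$$\Lambda''(s)=4\|(\mathrm{Id}-\Pi_s)\lambda\Pi_s\|^2=2\|\Pi_s'\|^2.\tag{1}$$

By Cauchy–Binet,
$$P_s(S)=e^{-\Lambda(s)}\det(F_S)^2\prod_{y\in S}w(y)|q(y)|^{2s}$$
is a probability distribution whose support does not depend on $s$. On this support $P_0(S)\ge e^{-\Phi}$. Integrating by parts, we obtain
$$\int_0^{2b}s\Lambda''(s)\,ds=2b\Lambda'(2b)-\Lambda(2b)+\Lambda(0)=\sum_SP_{2b}(S)\ln\frac{P_{2b}(S)}{P_0(S)}\le\Phi .$$
Together with (1), this gives $\int_b^{2b}\|\Pi'_s\|^2\,ds\le\Phi/(2b)$. By averaging and Cauchy–Schwarz, some integer $j$ with $b\le j<2b$ satisfies
$$\|\Pi_{j+1}-\Pi_j\|^2\le\Phi/(2b^2).\tag{2}$$

Let $J$ be the diagonal matrix of signs of $q$. For an integer $0\le i\le2b$, the matrix $J^i\Pi_iJ^i$ is the projection onto $\sqrt w\,q^iV_D(X)$. Both this space and $\sqrt w\,V_D(X)$ contain $\sqrt w\,q^iV_{D-2bk}(X)$, which has codimension $\delta$ in each of them. So the trace of the product of the two projections is at least $h_D(X)-\delta$, and
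$$\|\Pi_i-J^i\Pi_0J^i\|^2=\|J^i\Pi_iJ^i-\Pi_0\|^2\le2\delta.\tag{3}$$

Combining (2) with (3) for $i=j$ and $i=j+1$,
$$\|J\Pi_0J-\Pi_0\|=\|J^{j+1}\Pi_0J^{j+1}-J^j\Pi_0J^j\|\le\sqrt{\Phi/(2b^2)}+2\sqrt{2\delta}.$$
The square of the left side is four times the sum in the statement. The square of the right side is at most $\Phi/b^2+16\delta$. ■

### 3.3 Proof of Theorem 5

Fix $t\ge600$, $m=t^{19}$ and $\tau=2^{-t-2}$. We first construct one piece of the walk.

**Lemma 9** *Given $X_0\subseteq\{0,1\}^m$ with $|X_0|\ge\tau2^m$, one can compute in time $2^{O(m)}$ a set $X\subseteq X_0$ and a rational projection $\Pi$ on $\mathbb R^X$, of rank $h\ge1$ and with diagonal entries at most $\tau$, such that for all $\xi,w$ as in Theorem 5,*
$$\sum_{\xi(y)\ne\xi(z)}\Pi(y,z)^2w(y)w(z)\le\frac ht+2\sum_{y,z}\Pi(y,z)^2(w(y)-1)(w(z)-1).\tag{4}$$

**Proof:** For $0\le j\le t^3$ let $D_j=\lfloor m/2\rfloor-2t^{10}-2jt^7$. Hoeffding's inequality gives $\binom m{\le D_0}\le e^{-8t}2^m$. Apply Lemma 7 to $X_0$ with degree $D_0$. Since $(1+m/\tau)e^{-8t}\le\tau/2$, the remaining set $X$ has at least $2^{m-t-3}$ points. The spaces $V_{D_j}(X)$ are nested, so all their projections have diagonal entries at most $\tau$.

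We use the standard estimate $\binom m{m/2-s}\ge2^{m-4s^2/m}/(m+1)$. Each $D_j$ is at least $m/2-5t^{10}$, so Lemma 6(a) gives
$$2^m\ge h_{D_j}(X)\ge\frac{2^{m-101t-3}}{m+1}\ge e^{-72t}2^m .$$
Hence some $j<t^3$ has $h_{D_{j+1}}(X)\ge(1-72/t^2)h_{D_j}(X)$. Take the first such $j$, and let $\Pi$ be the projection onto $V_{D_j}(X)$, of rank $h$. All of this can be computed by exact linear algebra in time $2^{O(m)}$.

Lemma 6(b) gives $\Phi_{D_j}(X)\le12t^{10}h$. Let $\Pi_0$ be the projection onto $\sqrt w\,V_{D_j}(X)$. By Lemma 8 with $k=t$ and $b=t^6$,
$$\sum_{\xi(y)\ne\xi(z)}\Pi_0(y,z)^2\le\frac{(12t^{10}+t)h}{4t^{12}}+\frac{288h}{t^2}\le\frac{300h}{t^2}\le\frac h{2t}.\tag{5}$$

It remains to compare $\Pi_0$ with $\Pi$. Write $\Pi=UU^\top$ with $U^\top U=\mathrm{Id}$, and let $W=\operatorname{diag}(w)$ and $G=U^\top WU$. The matrix $\tilde U=W^{1/2}UG^{-1/2}$ has orthonormal columns. We have $\Pi_0=\tilde U\tilde U^\top$ and $W^{1/2}\Pi W^{1/2}=\tilde UG\tilde U^\top$. Therefore
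$$\|W^{1/2}\Pi W^{1/2}-\Pi_0\|^2=\|G-\mathrm{Id}\|^2=\sum_{y,z}\Pi(y,z)^2(w(y)-1)(w(z)-1).\tag{6}$$
The left side of (4) is a sum of squared entries of $W^{1/2}\Pi W^{1/2}$. So (4) follows from (5), (6) and the inequality $(u+v)^2\le2u^2+2v^2$. ■

**Proof of Theorem 5:** Start with the zero matrix on $Y$. Let $X_0$ be the set of points whose current row sum is at most $1-\tau$. As long as $|X_0|\ge\tau2^m$, apply Lemma 9 to $X_0$, add $\Pi(y,z)^2$ to entry $(y,z)$ for all $y,z\in X$, and recompute $X_0$.

Row $y$ gains $\sum_z\Pi(y,z)^2=\Pi(y,y)\le\tau$ in a step, so no row sum ever exceeds 1. A step of rank $h$ adds $h$ to the sum of all entries. Hence the ranks sum to at most $|Y|$, and there are at most $2^m$ steps. Summing (4) over the steps shows that the resulting matrix satisfies (ii). Its trace is at most $\tau2^m$.

Next, increase the diagonal entries until all rows sum to 1. This adds at most $2\tau2^m$ to the trace and preserves (ii).

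Finally, round each off-diagonal entry down to a multiple of $4^{-m}$ and move the remainder to the diagonal of its row. This adds at most $1\le\tau2^m$ to the trace and does not increase the left side of (ii). Moving mass $\gamma$ from each of the entries $(y,z)$ and $(z,y)$ adds $\gamma(w(y)-w(z))^2\ge0$ to the sum on the right side. So (ii) still holds, and the trace is at most $4\tau2^m=2^{m-t}$. All numbers that occur have $2^{O(m)}$ bits. ■

## 4 Random Restrictions and Sieves for $\mathsf{TAC}^0[r]$

### 4.1 Stage 1: Collapsing $\mathsf{TAC}^0[r]$ to a network

Call $f:\{0,1\}^n\to\{0,1\}$ *$(r,\Delta,t,p)$-reducible* if, with probability at least $1-2^{-t/2}$ over $\rho\sim\mathcal R_p$, the function $f_\rho$ is computed by an $(r,\Delta,t)$-network. The next lemma follows the restriction argument of [GS10].

**Lemma 10** *Let $C$ have size $M$, depth $d$, at most $r$ threshold gates and threshold depth at most $\Delta$, and suppose that its output is a threshold gate. If $t\ge2r+4\log M$, then $C$ is $(r,\Delta,t,(10t)^{-d})$-reducible.*

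**Proof:** Replace the threshold gates by constants in each of the at most $2^r$ possible ways. Every AND or OR gate then computes an $\mathsf{AC}^0$ function of size at most $M$ and depth at most $d$. By Lemma 4, all these functions have degree at most $t$ after the restriction, except with probability $2^rM^22^{-t}\le2^{-t/2}$.

Suppose this happens. Assign a threshold gate to level $i$ if $i$ is the largest number of threshold gates on a path ending at it. Once the gates on lower levels are fixed, all inputs of the gate have degree at most $t$, so it computes a degree-$t$ PTF. Padding the levels with constant gates gives the network. ■

From here through Section 5.3, fix integers $n\ge2$ and $r,\Delta\ge1$, a number $p$ with $1/p$ a positive integer, and a multiple $t$ of 40 with $t\ge\max\{600,26r\Delta\}$. "Reducible" refers to these parameters. Put
$$\eta=2^{-t/40},\qquad t_1=t,\qquad m_i=t_i^{19},\qquad t_{i+1}=t_im_i,\qquad T=t_{\Delta+1}=t^{20^\Delta}.$$
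We will use the elementary bounds
$$13\eta\le1/t,\qquad t_i\ge t+m_1+\dots+m_{i-1},\qquad m_1\cdots m_\Delta\le T.\tag{7}$$

### 4.2 Stage 2: The sieve

A *sieve* of a nonempty set $Z\subseteq\{0,1\}^n$ is a random pair of chains
$$Z=Z_0\supseteq Z_1\supseteq\dots\supseteq Z_\Delta,\qquad[n]\supseteq B_0\supseteq B_1\supseteq\dots\supseteq B_\Delta .$$
The set $B_0$ is $p$-random. Step $i$ draws a tuple $\omega_i$ of independent uniform choices:

- a map $\pi_i:B_{i-1}\to[m_i]$, whose $m_i$ fibers are called *blocks*;
- a string $e_i\in\{0,1\}^n$;
- two points $y_i,z_i\in\{0,1\}^{m_i}$;
- a multiple $\theta_i$ of $4^{-m_i}$ in $[0,1)$.

For each $x$, define a map $\varphi_{i,x}:\{0,1\}^{m_i}\to\{0,1\}^n$ by
$$\varphi_{i,x}(v)=x\big[\pi_i^{-1}(\{j:v_j\ne(z_i)_j\})\leftarrow e_i\big].$$
This is a small cube through $x$, with $\varphi_{i,x}(z_i)=x$. Let
$$Z_i=\big\{x\in Z_{i-1}:\ K_Y(z_i,y_i)>\theta_i,\ \text{ where }Y=\varphi_{i,x}^{-1}(Z_{i-1})\big\}.$$
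Here $K_Y$ is the matrix of Theorem 5 with parameter $t_i$, extended by zero outside $Y\times Y$. Finally, let $B_i=\pi_i^{-1}(j)$, where $j$ is the first coordinate at which $y_i$ and $z_i$ differ, or $j=1$ if they are equal.

The definition gives three properties.

**(S1)** Given the earlier steps, each $x\in Z_{i-1}$ lies in $Z_i$ with probability exactly $2^{-m_i}$, because the rows of $K_Y$ sum to 1. Thus
$$\zeta_i:=\mathbf E\,\mu(Z_i)=\mu(Z)\,2^{-m_1-\dots-m_i}.$$

**(S2)** The set $B_i$, and each block of step $i$, is a $p_i$-random set, where $p_i=p/(m_1\cdots m_i)\ge p/T$.

**(S3)** Membership of $x$ in $Z_i$ can be decided in time $2^{O(T)}\mathrm{poly}(n)$ with at most $2^T$ queries to $Z$. Each query has the form $x[B\leftarrow e]$, where $B$ is a union of zero or more blocks. The list of pairs $(B,e)$ depends only on the random choices, and not on $x$ or $Z$.

### 4.3 A set that passes the sieve cannot be classified well

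**Lemma 11** *Let $\mu(Z)\ge\eta^8$, let $a_0,a_1:\{0,1\}^n\to[0,1]$, and let $c_0,c_1\in[\eta,1]$. Suppose that*
$$\mathbf E\,\big\|A_{B_i}\big(\mathbf 1_{Z_i}\cdot(a_\ell-c_\ell)\big)\big\|_1\le\eta^3\zeta_i\qquad\text{for all }\ell\in\{0,1\},\ i\in[\Delta],\tag{8}$$
*where the expectation is over a sieve of $Z$. Then every reducible $f$ satisfies*
$$\mathbf E_{x\in Z}\big[a_{1-f(x)}(x)\big]\ge(1-13r\Delta/t)\min(c_0,c_1).$$

**Proof:** Draw a uniform $x\in\{0,1\}^n$ independently of the sieve. Write $\mathbf E_*$ and $\Pr_*$ for expectation and probability conditioned on $x\in Z_\Delta$. By (S1), this conditioning gives $(x,B_0,\omega_1,\dots,\omega_i)$ the same law as conditioning on $x\in Z_i$. In particular, it makes $x$ uniform on $Z$.

Call a random variable *$i$-blind* if it is determined by $B_0,\omega_1,\dots,\omega_i$ and the coordinates of $x$ outside $B_i$. An $i$-blind variable is also $i'$-blind for $i'\ge i$. By (8), every $i$-blind $G$ with $i\in[\Delta]$ satisfies
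$$\Big|\mathbf E_*\Big[\Big(\frac{a_\ell(x)}{c_\ell}-1\Big)G\Big]\Big|\le\eta^2\max|G|.\tag{9}$$
Define
$$w=\frac13\Big(1+\frac{a_0}{c_0}+\frac{a_1}{c_1}\Big).$$
Then $1/3\le w\le1/\eta$, and (9) also holds with $w(x)-1$ in place of $a_\ell(x)/c_\ell-1$. Our plan is to find a $\Delta$-blind guess for $f(x)$ that is rarely wrong under the weight $w$.

*One step of the sieve is one step of the walk.* Fix $i$, and let $\varphi=\varphi_{i,x}$ and $Y=\varphi^{-1}(Z_{i-1})$. For any fixed $z_i$, the map $\varphi$ gives each block two independent uniform assignments and fixes the other coordinates uniformly. Hence $\mathcal Q=(B_0,\omega_1,\dots,\omega_{i-1},\varphi)$ is independent of $(y_i,z_i,\theta_i)$. Averaging over the latter, for any function $G$ we get
$$\mathbf E_*\,G(\mathcal Q,z_i,y_i)=\frac{\mathbf E\sum_{z,y}K_Y(z,y)\,G(\mathcal Q,z,y)}{\mathbf E|Y|},\qquad\mathbf E|Y|=2^{m_i}\zeta_{i-1}.\tag{10}$$
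By Theorem 5(i) and (7),
$$\Pr\nolimits_*[y_i=z_i]\le2^{-t_i}/\zeta_{i-1}\le2^{-t}\eta^{-8}\le\eta^3.\tag{11}$$

Let $\hat x_i=\varphi(y_i)$. When $y_i\ne z_i$, the block $B_i$ is overwritten in $\hat x_i$. So $\mathbf 1[y_i\ne z_i](w(\hat x_i)-1)$ is $i$-blind. Using (9), (11) and $|w-1|\le1/\eta$, we obtain
$$\mathbf E_*\big[(w(x)-1)(w(\hat x_i)-1)\big]\le\eta^2/\eta+\eta^3/\eta^2=2\eta.\tag{12}$$

*Guessing the gates.* Let $\rho$ leave $B_0$ free and fix the other variables as in $x$. Call $\rho$ *bad* if $f_\rho$ has no $(r,\Delta,t)$-network. Then
$$\Pr\nolimits_*[\rho\text{ is bad}]\le2^{-t/2}/\mu(Z)\le\eta^3 .$$
For every $\rho$ that is not bad, fix a network for $f_\rho$. For bad $\rho$, fix an arbitrary $(r,\Delta,t)$-network.

We define a guess $\sigma_\gamma$ for each gate $\gamma$, level by level. For $\gamma$ on level $i$, let $\xi_\gamma$ be the PTF selected by the guesses on the lower levels. Set $\sigma_\gamma=\xi_\gamma(\hat x_i)$ if $y_i\ne z_i$, and $\sigma_\gamma=0$ otherwise. By induction, $\xi_\gamma$ is $(i-1)$-blind and $\sigma_\gamma$ is $i$-blind.

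In particular, $\xi_\gamma$ is determined by $\mathcal Q$. The map $\varphi$ takes values in the subcube of $\rho$, and each of its coordinates is a constant or a literal. So $\xi_\gamma\circ\varphi$ is a PTF of degree at most $t\le t_i$. The values of $w\circ\varphi$ differ by a factor of at most $3/\eta\le2^{t_i}$. Thus Theorem 5(ii) applies for every value of $\mathcal Q$. By (10) and (12),
$$\mathbf E_*\big[w(x)w(\hat x_i)\mathbf 1[\xi_\gamma(x)\ne\xi_\gamma(\hat x_i)]\big]\le1/t+4\eta .$$
Now use $w(\hat x_i)\ge1/3$, (11) and (7) to get
$$\mathbf E_*\big[w(x)\mathbf 1[\xi_\gamma(x)\ne\sigma_\gamma]\big]\le3/t+12\eta+\eta^2\le4/t .$$

Let $\sigma$ be the output function of the network applied to the guesses. It is $\Delta$-blind. If $\xi_\gamma(x)=\sigma_\gamma$ for all $r\Delta$ gates, then by induction on the level every guess is the true value of its gate on $x$. If in addition $\rho$ is not bad, then $\sigma=f(x)$. Therefore
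$$\mathbf E_*\big[w(x)\mathbf 1[f(x)\ne\sigma]\big]\le4r\Delta/t+\eta^2.\tag{13}$$

*Conclusion.* By (9) and (13),
$$\begin{aligned}\sum_\ell\mathbf E_*\Big[\frac{a_\ell(x)}{c_\ell}\mathbf 1[f(x)\ne\ell]\Big]&\ge\sum_\ell\mathbf E_*\Big[\frac{a_\ell(x)}{c_\ell}\mathbf 1[\sigma\ne\ell]\Big]-3\,\mathbf E_*\big[w(x)\mathbf 1[f(x)\ne\sigma]\big]\\&\ge1-5\eta^2-12r\Delta/t\ \ge\ 1-13r\Delta/t.\end{aligned}$$
The left side is at most $\mathbf E_{x\in Z}[a_{1-f(x)}(x)]/\min(c_0,c_1)$. ■

## 5 Proof of the Learning Results

All the learning results follow from one statement about reducible functions.

**Theorem 12** *With the parameters of Section 4.1, there is an algorithm that is given $\kappa$ and examples from a $\kappa$-smooth distribution, and runs in time $2^{O(T^3(\log n)^2/p^2)}$. With probability at least $2/3$ it outputs a circuit $H$ such that every reducible $f$ satisfies*
$$\mathrm{err}(H)\le(1+26r\Delta/t)\,\mathrm{err}(f)+2\kappa\eta .$$

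### 5.1 Stage 3: From bias on subcubes to a single test

Condition (8) concerns averages over subcubes that are far too small for random examples to hit twice. We show that a violation can nevertheless be detected.

Let $L=\lceil(T/p)\ln n\rceil$. A *random test for $(Z,i)$* is drawn as follows. Take $L$ independent sieves of $Z$, and let $(Z^j,B^j)$ be the pair $(Z_i,B_i)$ of the $j$-th sieve. Take independent uniform strings $e^0,e^1,\dots,e^L$. Put
$$x^0=x,\qquad x^j=x^{j-1}[B^j\leftarrow e^j],\qquad U=[n]\setminus(B^1\cup\dots\cup B^L).$$
The test is the Boolean function
$$u(x)=\mathbf 1[x_U=e^0_U]\cdot\prod_{j=1}^L\mathbf 1[x^{j-1}\in Z^j]\,\mathbf 1[x^j\in Z^j].$$

**Lemma 13** *If $g:\{0,1\}^n\to[-1,1]$ satisfies $\mathbf E\|A_{B_i}(\mathbf 1_{Z_i}g)\|_1\ge2^{-T}$, then a random test $u$ for $(Z,i)$ has $\mathbf E\,\langle g,u\rangle^2\ge2^{-4TL-5}$.*

**Proof:** Regard $\mathbf 1_{Z_i}$ as a multiplication operator and let $\mathcal P=\mathbf E[\mathbf 1_{Z_i}A_{B_i}\mathbf 1_{Z_i}]$. This operator is positive semidefinite, and
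$$\langle g,\mathcal Pg\rangle=\mathbf E\|A_{B_i}(\mathbf 1_{Z_i}g)\|_2^2\ge2^{-2T}.$$
Since $\|g\|_2\le1$, Jensen's inequality in an eigenbasis of $\mathcal P$ gives $\langle g,\mathcal P^Lg\rangle\ge2^{-2TL}$. Expanding the power,
$$\langle g,\mathcal P^Lg\rangle=\mathbf E\Big[g(x)\,g(x^L)\prod_{j=1}^L\mathbf 1[x^{j-1}\in Z^j]\,\mathbf 1[x^j\in Z^j]\Big].$$
Once the sieves and $e^1,\dots,e^L$ are fixed, $g(x^L)$ depends only on $x_U$. Splitting according to the value of $x_U$ and using $|g|\le1$, we get
$$2^{-2TL}\le\mathbf E\big[2^{|U|}\,|\langle g,u\rangle|\big].$$
By (S2), each coordinate lies in $U$ independently with probability at most $(1-p/T)^L\le1/n$. So $\mathbf E\,4^{|U|}\le(1+3/n)^n<32$, and Cauchy–Schwarz finishes the proof. ■

### 5.2 The algorithm

Let $a_\ell(x)=2^n\mathcal D(x,\ell)/\kappa$. By smoothness $a_\ell$ takes values in $[0,1]$, and every classifier $f$ satisfies
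$$\mathrm{err}(f)=\kappa\,\mathbf E_{x\sim\mu}\big[a_{1-f(x)}(x)\big].\tag{14}$$

A *model* is a pair of functions $\psi_0,\psi_1:\{0,1\}^n\to[0,1]$. For multiples $c_0,c_1\in[0,1]$ of $\eta^3/2$, the *cell* with index $(c_0,c_1)$ is
$$\{x:\ c_\ell\le\psi_\ell(x)<c_\ell+\eta^3/2\ \text{ for }\ell=0,1\}.$$
There are at most $9\eta^{-6}$ indices. The model is *accurate* if, for every cell $Z$ with $\mu(Z)\ge\eta^8$ and all $\ell\in\{0,1\}$ and $i\in[\Delta]$,
$$\mathbf E\,\big\|A_{B_i}\big(\mathbf 1_{Z_i}\cdot(a_\ell-\psi_\ell)\big)\big\|_1\le\eta^3\zeta_i/2 .$$
The *hypothesis* of the model equals $\mathbf 1[c_1\ge c_0]$ on the cell with index $(c_0,c_1)$.

**Lemma 14** *The hypothesis $H$ of an accurate model satisfies the error bound of Theorem 12.*

**Proof:** Let $f$ be reducible, and let $Z$ be a cell with index $(c_0,c_1)$ and $\mu(Z)\ge\eta^8$. Since $|\psi_\ell-c_\ell|\le\eta^3/2$ on $Z$, inequality (8) holds. By (S1), it implies $|\mathbf E_{x\in Z}\,a_\ell(x)-c_\ell|\le\eta^3$. So
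$$\mathbf E_{x\in Z}\big[a_{1-H(x)}(x)\big]\le\min(c_0,c_1)+\eta^3 .$$
Either $\min(c_0,c_1)<\eta$, or Lemma 11 applies. Since $13r\Delta/t\le1/2$, in both cases
$$\min(c_0,c_1)\le(1+26r\Delta/t)\,\mathbf E_{x\in Z}\big[a_{1-f(x)}(x)\big]+\eta .$$
The cells of measure less than $\eta^8$ have total measure at most $9\eta^2$. Sum over the cells, and use (14) and $\eta+\eta^3+9\eta^2\le2\eta$. ■

Let $\nu=2^{-6TL}$ and $R=3\nu^{-4}$. The algorithm starts with $\psi_0=\psi_1=0$ and repeats the following round.

1. Choose a cell index, a label $\ell$ and $i\in[\Delta]$ uniformly at random. Draw a random test $u$ for $(Z,i)$, where $Z$ is the chosen cell of the current model. (If $Z$ is empty then $u=0$.)
2. Estimate
$$\langle a_\ell-\psi_\ell,u\rangle=\kappa^{-1}\,\mathbf E_{(x,\ell')\sim\mathcal D}\big[u(x)\mathbf 1[\ell'=\ell]\big]-\mathbf E_{x\sim\mu}\big[u(x)\psi_\ell(x)\big]$$
to within $\nu$, using $O(\nu^{-2}\log R)$ fresh examples and uniform points.
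3. If the estimate has absolute value at least $2\nu$, replace $\psi_\ell$ by $\psi_\ell\pm\nu u$, with the sign of the estimate, and truncate the values to $[0,1]$.

The algorithm stops after $\nu^{-2}$ consecutive rounds without an update, or after $R$ rounds in total. It outputs the hypothesis of its final model.

**Lemma 15** *The final model is accurate with probability at least $0.8$.*

**Proof:** By Hoeffding's inequality, all estimates are within $\nu$ with probability at least $0.9$. Suppose that they are. In each update the true inner product then has the chosen sign and absolute value at least $\nu$. So the update lowers $\sum_\ell\|a_\ell-\psi_\ell\|_2^2$ by at least $2\nu^2-\nu^2=\nu^2$, and truncation can only lower it further. There are therefore at most $2\nu^{-2}$ updates, and the algorithm stops by the first rule.

Consider a round that starts with an inaccurate model. There are at most $18\Delta\eta^{-6}\le2^t$ choices of cell index, label and $i$, and at least one of them violates accuracy. For that choice, (7) gives $\eta^3\zeta_i/2\ge\eta^{11}2^{t-T-1}\ge2^{-T}$. By Lemma 13, over all the choices of the round,
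$$\mathbf E\,\langle a_\ell-\psi_\ell,u\rangle^2\ge2^{-4TL-5-t}\ge2^{-5TL}.$$
Hence $|\langle a_\ell-\psi_\ell,u\rangle|\ge3\nu$ with probability at least $2^{-5TL}-9\nu^2\ge\nu$. With a correct estimate, such a round makes an update.

The probability that one of the first $2\nu^{-2}+1$ models is inaccurate and sees no such round in $\nu^{-2}$ attempts is at most $(2\nu^{-2}+1)e^{-1/\nu}<0.1$. ■

### 5.3 Evaluating the model

**Lemma 16** *With probability at least $0.9$, every model and every test constructed by the algorithm can be evaluated at every point in time $2^{O(TL^2)}$.*

**Proof:** The random choices in step 1 do not depend on the model, so we may draw them for all $R$ rounds in advance. Let $Q=3L2^T$. Each round has at most $Q$ blocks, counting those of all its sieves.

By (S3), each round also has a fixed list of at most $Q$ maps with the following property. Given the values of the old model at the images of $x$ under these maps, the test and the new model at $x$ can be computed in time $2^{O(T)}\mathrm{poly}(n,L)$. Apart from the identity, each map overwrites a union of one or more blocks of that round.

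Evaluate recursively, storing each value so that no model is evaluated twice at the same point. It suffices to bound the number of distinct points reached from a given $x$. Each such point is obtained from $x$ by applying a sequence of overwriting maps from distinct rounds.

Fix $2L$ blocks from distinct rounds. They are independent. By (S2), each coordinate avoids all of them with probability at most $n^{-2}$, independently of the other coordinates. So at least $s$ coordinates avoid them with probability at most $\binom nsn^{-2s}\le2^{-s}$. Take $s=\lceil\log(10(RQ)^{2L})\rceil$. By a union bound, with probability at least $0.9$, every choice of $2L$ blocks from distinct rounds covers all but at most $s$ coordinates.

Assume this event. There are at most $(RQ+1)^{2L}$ sequences of fewer than $2L$ maps. For any longer sequence, the resulting point is determined by the last $2L$ maps applied and by the at most $s$ bits that those maps do not overwrite. So for every $x$, the number of points reached is at most
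$$(RQ+1)^{2L}+(RQ)^{2L}2^s=(RQ)^{O(L)}=2^{O(TL^2)}.$$
All model values are multiples of $\nu$, and there are at most $R$ models. The time bound follows. ■

**Proof of Theorem 12:** Run the algorithm, cutting off any evaluation that exceeds the bound of Lemma 16. With probability at least $0.7$ the conclusions of Lemmas 15 and 16 both hold, and then Lemma 14 gives the error bound. The total time is $2^{O(TL^2)}=2^{O(T^3(\log n)^2/p^2)}$. The stored random choices and updates give a deterministic program for $H$ with the same time bound, which can be converted into a circuit with polynomial overhead. ■

### 5.4 Putting the pieces together

**Proof of Theorem 1:** AND and OR are threshold functions, so we may regard the output gate as a threshold gate. There are then at most $r+1$ threshold gates, and the threshold depth is at most $d$. Let $t$ be the least multiple of 40 that is at least
$$\max\big\{600,\ \ 26(r+1)d/\alpha,\ \ 2(r+1)+4\log M,\ \ 40\log(2\kappa/\epsilon),\ \ \log n\big\}.$$
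By Lemma 10, every circuit in the class is $(r+1,d,t,p)$-reducible with $p=(10t)^{-d}\ge t^{-2d}$. Theorem 12 gives error at most $(1+\alpha)\mathrm{opt}+\epsilon$ in time
$$2^{O(t^{3\cdot20^d+4d+2})}.$$
Since $t=O(rd/\alpha+\log(nM\kappa/\epsilon))$, this is the claimed bound. ■

**Proof of Corollary 2:** Apply Lemma 10 and Theorem 12 with $r=\Delta=\kappa=1$ and a sufficiently large $t=\Theta(\log(nM/\epsilon))$. The target has error zero, and the running time is $2^{O(t^{4d+62})}$. ■

**Proof of Corollary 3:** A function of $r$ degree-$k$ PTFs is an $(r,1,k)$-network. It is therefore $(r,1,t,1)$-reducible for every $t\ge k$. Apply Theorem 12 with a sufficiently large $t=\Theta(r/\alpha+k+\log(n\kappa/\epsilon))$. The running time is $2^{O(t^{62})}$. ■
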